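# Sharp Rates for Recovering Expectations from Gaussian RKHS Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel mean is usually estimated by a weighted sample, which is then used to integrate functions outside the RKHS. For a fixed Gaussian kernel, Kanagawa and Fukumizu (2014) stated that an embedding error $O(n^{-b})$ and a squared weight norm $O(n^{-2c})$ give a polynomial rate for Besov integrands of smoothness $\alpha$. We show that this is false, and we determine the true rate. It is $n^{1/2-c}\Omega_n^{-\alpha}$, where $\Omega_n$ is an explicit functional of the sampling distribution, of order between $\sqrt{\log n}$ and $\log n/\log\log n$. The upper bound holds for every bounded sampling density. One fixed integrand attains it for bounded supports, for Gaussian or heavier tails, and for regular tails in between. For convex weights and $\alpha>d/2$, we remove the factor $n^{1/2-c}$ and all assumptions on the sample. Under the extra hypothesis that the original proof needs, we obtain a strictly better exponent than the one stated.

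## 1 Introduction

RKHS embeddings represent a distribution $P$ by its kernel mean $m_P=\int k(\cdot,x)\,dP(x)$. Algorithms built on this representation return an estimate $\hat m_P=\sum_{i=1}^n w_ik(\cdot,X_i)$, with weights of either sign. We ask how well $\sum_iw_if(X_i)$ must approximate $\int f\,dP$ when $\hat m_P$ is accurate but $f$ is not in the RKHS.

Let $k$ be a fixed Gaussian kernel on $\mathbb R^d$, and let the $X_i$ be i.i.d. from a distribution $Q$. Suppose that $P$ and $Q$ have bounded densities, that $\mathbb E\|\hat m_P-m_P\|=O(n^{-b})$, and that $\mathbb E\sum_iw_i^2=O(n^{-2c})$. Theorem 1 of Kanagawa and Fukumizu (2014), henceforth KF, asserts that the expected error for bounded $f\in B^\alpha_{2,\infty}(\mathbb R^d)$ is

$$O\Big(n^{-\frac{\alpha b-d(1/2-c)}{\alpha+d}}\Big)\qquad\text{whenever }\alpha b>d(1/2-c).\tag{1}$$

Kanagawa et al. (2016, 2020) later proved polynomial rates for integrands in powers of the RKHS, and for Sobolev kernels. Neither setting covers Besov integrands with a Gaussian kernel, where earlier work points to slower convergence. Smale and Zhou (2003) showed that approximation of Sobolev functions from Gaussian RKHS balls is logarithmic, and Yu and Szepesvári (2012) used such bounds for kernel mean matching. Vayer and Gribonval (2023) and Pegoraro (2026, Appendix F.2) ruled out uniform Hölder inverse bounds for the Gaussian embedding. These results cast doubt on (1), but do not identify the rate under its hypotheses. For bounded supports, the scale $\log/\log\log$ is known from deconvolution (Meister, 2007) and fixed-bandwidth regression (Lin and Reimherr, 2025).

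**Contributions.** Theorem 1 replaces (1) by a rate that is sharp under the same hypotheses. It shows that (1) fails for *every* pair $(P,Q)$ for which the hypotheses can be met, and that the error can diverge when $c<1/2$. The main new points are the formula for the dependence on the tails of $Q$, and matching lower bounds with one fixed integrand and i.i.d. points.

We then identify two assumptions that give more. Convex weights ensure convergence for arbitrary points (Theorem 2). Control of the embedding at smaller bandwidths gives a rate strictly faster than (1) (Theorem 3). We also revisit KF's applications to moments, rectangles and densities.

Section 2 fixes notation. Section 3 states the results on expectations, Section 4 treats densities, and Section 5 contains the proofs.

## 2 Preliminaries

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold for all large $n$, with constants independent of $n$. Throughout, $L=\log n$ and $\nu f=\int f\,d\nu$. The norm $\|\cdot\|_2$ and the volume $|S|$ refer to Lebesgue measure.

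### 2.1 RKHS Embeddings

**Kernel mean.** Let $\mathcal H_h$ be the RKHS of $k_h(x,y)=e^{-|x-y|^2/h^2}$. For a finite signed measure $\nu$, put $\|\nu\|_h=\|\int k_h(\cdot,x)\,d\nu(x)\|_{\mathcal H_h}$, so that $|\nu g|\le\|g\|_{\mathcal H_h}\|\nu\|_h$. With $\hat\nu(\xi)=\int e^{-i\xi\cdot x}d\nu(x)$, the standard Fourier formulas are

$$\|\nu\|_h^2=\Big(\frac{h^2}{4\pi}\Big)^{d/2}\!\int|\hat\nu|^2e^{-h^2|\xi|^2/4}d\xi,\qquad \|g\|_{\mathcal H_h}^2=\frac{C_d}{h^{d}}\int|\hat g|^2e^{h^2|\xi|^2/4}d\xi.\tag{2}$$

Let $PW_T$ consist of the real $g\in L_2(\mathbb R^d)$ whose Fourier transform vanishes for $|\xi|>T$. By (2),

$$\|g\|_{\mathcal H_h}\le Ch^{-d/2}e^{h^2T^2/8}\|g\|_2\quad(g\in PW_T),\qquad \|e^{-|\cdot|^2/s^2}\|_{\mathcal H_h}\le(s/h)^{d/2}\quad(s\ge h).\tag{3}$$

**Finite sample estimate.** Fix $\gamma>0$, $b>0$ and $0<c\le1/2$. Let $P,Q$ have bounded densities $p,q$, and let $X_1,\dots,X_n$ be i.i.d. from $Q$. For random real weights, which may depend on $n$ and on the sample, put

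$$\mu_n=\sum_iw_i\delta_{X_i},\qquad\nu_n=\mu_n-P,\qquad e_n(f)=\mathbb E|\nu_nf|,\qquad A_n=n^{1/2-c}.$$

A sequence of weights is *admissible* if it satisfies KF's hypotheses:

$$\mathbb E\|\nu_n\|_\gamma=O(n^{-b}),\qquad\mathbb E\sum_iw_i^2=O(n^{-2c}).$$

For instance, importance weights are admissible if $b\le1/2$ and $dP/dQ\in L_2(Q)$. Two applications of Cauchy–Schwarz give, for admissible weights,

$$\mathbb E|\mu_ng|\lesssim A_n\|g\|_{L_2(Q)}.\tag{4}$$

### 2.2 Besov Spaces

Let $\alpha>0$ and $r=\lfloor\alpha\rfloor+1$, and let $\Delta_y^r$ be the $r$-th forward difference with step $y$. The space $B^\alpha=B^\alpha_{2,\infty}(\mathbb R^d)$ has norm

$$\|f\|_{B^\alpha}=\|f\|_2+\sup_{y\neq0}|y|^{-\alpha}\|\Delta^r_yf\|_2 .$$

The orthogonal projection $f_T$ of $f$ onto $PW_T$ satisfies

$$\|f-f_T\|_2\le C\,T^{-\alpha}\|f\|_{B^\alpha}.\tag{5}$$

To see this, average $\|\Delta_y^rf\|_2^2=(2\pi)^{-d}\int|2\sin(\xi\cdot y/2)|^{2r}|\hat f|^2d\xi$ over steps of length at most $1/T$ along the coordinate vectors $\mathbf e_1,\dots,\mathbf e_d$. When $\alpha>d/2$ we use the continuous version of $f$.

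## 3 Main Theorem

Let $\Lambda(t)=\log\int e^{t|x|}dQ(x)$, which may be infinite. Define the *resolution* of $Q$ by

$$\Omega_n(Q)=\sup\Big(\{\sqrt L\}\cup\Big\{t\ge\sqrt L:\ \Lambda(t)\log\frac{et}{\sqrt L}\le L\Big\}\Big).\tag{6}$$

We call $Q$ *regular* if one of the following holds, with some $\kappa\in(0,1]$.

- **(R1)** $Q$ has bounded support.
- **(R2)** $q(x)\ge\kappa e^{-|x|^2/\kappa}$ for all $x$.
- **(R3)** $\kappa e^{-V(|x|)}\le q(x)\le\kappa^{-1}e^{-V(\kappa|x|)}$ for all $x$, where $V(0)=0$ and $V(t)/t^2$ is positive and nondecreasing.

**Theorem 1.** *Let $\alpha>0$, and let $P,Q$ have bounded densities.*

*(i) For every admissible sequence, uniformly in $f\in B^\alpha$,*
$$e_n(f)\lesssim\|f\|_{B^\alpha}\;n^{1/2-c}\,\Omega_n(Q)^{-\alpha}.$$

*(ii) Suppose that some admissible sequence exists. Then there are a continuous, compactly supported $f_*\in B^\alpha$, independent of $n$, and an admissible sequence with*
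$$e_n(f_*)\gtrsim n^{1/2-c}\,(\log\log n/\log n)^{\alpha}.$$

*(iii) If in addition $Q$ is regular, the sequence can be chosen so that*
$$e_n(f_*)\asymp n^{1/2-c}\,\Omega_n(Q)^{-\alpha}.$$

*When $P=Q$ and $b\le c=1/2$, the weights in (ii) and (iii) can be taken in $[0,2/n]$ with sum one.*

Evaluating (6) gives the following worst-case errors.

| Sampling distribution | $\Lambda(t)$ for large $t$ | Worst-case error |
|---|---|---|
| Bounded support | $\asymp t$ | $n^{1/2-c}(\log\log n/\log n)^{\alpha}$ |
| $q(x)\asymp e^{-\lvert x\rvert^\sigma}$, $\sigma>2$ | $\asymp t^{\sigma/(\sigma-1)}$ | $n^{1/2-c}(\log\log n/\log n)^{\alpha(1-1/\sigma)}$ |
| (R2), e.g. Gaussian or Student | $\gtrsim t^2$ | $n^{1/2-c}(\log n)^{-\alpha/2}$ |

The order depends on none of $P$, $b$ and $d$. Part (i) does not require $f$ to be bounded.

Part (ii) contradicts (1), and the gap in KF's proof can be located. Their inequality (10) compares two RKHS norms of the single function $\int k_\gamma(\cdot,x)d\nu_n(x)$. Their estimate of term (16) uses the reproducing property at a smaller bandwidth $h$, which requires the different function $\int k_h(\cdot,x)d\nu_n(x)$. What their argument needs is

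$$\mathbb E\|\nu_n\|_h\lesssim n^{-b}h^{-d/2}\quad\text{uniformly in }0<h\le\gamma,\tag{7}$$

and admissibility does not imply this.

### 3.1 Stronger Assumptions - Improved Rates

Convex weights cannot diverge on sufficiently smooth integrands, wherever the points lie.

**Theorem 2.** *Let $P$ have a bounded density, and let $\mu_n$ be arbitrary random probability measures with $\mathbb E\|\mu_n-P\|_\gamma=O(n^{-b})$. If $\alpha>d/2$, then*
$$\mathbb E\sup_{\|f\|_{B^\alpha}\le1}|\mu_nf-Pf|\lesssim\Omega_n(P)^{-\alpha}.$$

By Theorem 1(iii) with $Q=P$, this is sharp for every regular $P$ and $b\le1/2$.

If (7) is assumed, a polynomial rate does hold, and it is better than (1).

**Theorem 3.** *For admissible weights satisfying (7), and $f\in B^\alpha$,*
$$e_n(f)\lesssim\|f\|_{B^\alpha}\times\begin{cases}n^{-\frac{\alpha b-(d-\alpha)(1/2-c)}{d}},&\alpha<d,\\ n^{-b}\log n,&\alpha=d,\\ n^{-b},&\alpha>d.\end{cases}$$
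*If $b\le c$, each bound is attained by some $P$, $Q$, $f$ and weights.*

The bound (1) equals $A_n(A_nn^b)^{-\alpha/(\alpha+d)}$. Apart from the logarithm at $\alpha=d$, Theorem 3 replaces $\alpha/(\alpha+d)$ by $\min(\alpha/d,1)$. Its upper bound is a Gaussian counterpart of the interpolation rate of Kanagawa et al. (2016, Theorem 1).

### 3.2 Polynomial Functions - Estimation of Moments

KF deduced the rate $n^{-b+\xi}$, for any $\xi>0$, for polynomials. That conclusion survives, with a different proof and in a sharper form.

**Proposition 1.** *Let $P,Q$ have bounded supports, and let $f$ be a polynomial of degree $k$. For admissible weights, $e_n(f)\lesssim n^{-b}(\log n/\log\log n)^{k/2+d/4}$.*

### 3.3 Index Functions - Estimation of Measures on Rectangles

A polynomial gain over the trivial bound $A_n$ is possible only for entire integrands.

**Proposition 2.** *Suppose that an admissible sequence exists. Let $f$ be bounded, measurable, and not $Q$-a.e. equal to an entire function. Then there is an admissible sequence for which $e_n(f)$ is not $O(A_nn^{-\eta})$ for any $\eta>0$.*

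Thus KF's polynomial rate fails for every rectangle $I$ with $0<Q(I)<1$. The following holds instead.

**Corollary 1.** *Let $I$ be a bounded rectangle. Then $\mathbb E|\mu_n(I)-P(I)|$ is $O(\Omega_n(Q)^{-1/2})$ for admissible weights with $c=1/2$. It is $O(\Omega_n(P)^{-1})$ in the setting of Theorem 2.*

## 4 Recovery of the Density

Fix a Schwartz probability density $\theta\in PW_1$ that is positive on $[0,1]^d$. The normalized square of a suitably dilated band-limited Schwartz function will do. Put $\theta_T=T^d\theta(T\cdot)$ and $\hat p(x_0)=\int\theta_T(x-x_0)\,d\mu_n(x)$.

**Theorem 4.** *Let $p$ be bounded and Lipschitz, and let $\mathbb E\|\nu_n\|_\gamma=O(n^{-b})$. For arbitrary real weights, $T=2\sqrt{bL}/\gamma$ gives*
$$\mathbb E|\hat p(x_0)-p(x_0)|\lesssim(\log n)^{-1/2}.$$
*If the $\mu_n$ are probability measures, then $T=\delta\Omega_n(P)$, for a suitable $\delta>0$, gives the rate $\Omega_n(P)^{-1}$. For $b\le1/2$, no estimator based on $(w_i,X_i)_{i\le n}$ has error $o((\log n)^{-1/2})$ uniformly under these hypotheses.*

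The first rate is the familiar one for Gaussian deconvolution (Carroll and Hall, 1988).

## 5 Proofs

Write $\Omega=\Omega_n(Q)$, $\ell=\log(e\Omega/\sqrt L)$ and $M=L/\ell$. Jensen's inequality gives $\Lambda(t)\gtrsim t$, so

$$\sqrt L\le\Omega\lesssim L/\log L,\qquad1\le\ell\lesssim\log L,\qquad L/\log L\lesssim M\le L.$$

By (6) and monotone convergence,

$$\Lambda(\Omega)\le M\ \text{ if }\Omega>\sqrt L,\qquad\qquad\Lambda(e\Omega)>\frac L{\ell+1}\ge\frac M2\ \text{ always}.\tag{8}$$

### 5.1 Proof of Theorem 1(i)

We use the same three-term decomposition as KF, but keep the bandwidth fixed. The approximant is obtained by Richardson extrapolation from slowly varying dilates of the integrand. This is a spatial form of the spectral extrapolation used for compact supports by Meister (2007).

**Lemma 1.** *For every $\eta>0$ there is $\delta>0$ such that the following holds for large $n$, with $T=\delta\Omega$. There is a function $U\ge0$, equal to a constant plus some $U_0\in\mathcal H_\gamma$, with*
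$$\|U_0\|_{\mathcal H_\gamma}\le n^\eta,\qquad\|U\|_{L_2(Q)}\le e^{-\sqrt L}.$$
*Moreover, for every $g\in PW_T$ with $\|g\|_2\le1$ there is $\tilde g$ with $\|\tilde g\|_{\mathcal H_\gamma}\le n^\eta$ and $|g-\tilde g|\le U$ on $\mathbb R^d$.*

*Proof.* Let $\varepsilon\in(0,1)$ be small and put $\delta=\varepsilon/8$. If $\Omega=\sqrt L$, take $\tilde g=g$ and $U=0$, and use (3).

Otherwise let $N$ be the least even integer with $N\ge\varepsilon M$, so that $N\le2\varepsilon M$. Put $\tau=\sqrt L/\Omega=e^{1-\ell}$ and $t_j=j\tau/N$. Define

$$\tilde g(x)=\sum_{j=1}^N\lambda_jg(t_jx),\qquad\lambda_j=\prod_{i\ne j}\frac{1-t_i}{t_j-t_i}.$$

The coefficients satisfy

$$\sum_j|\lambda_j|\le\sum_j\frac{(N/\tau)^{N-1}}{(j-1)!\,(N-j)!}=\frac{(2N/\tau)^{N-1}}{(N-1)!}\le(2e/\tau)^N\le e^{2\ell N}\le n^{4\varepsilon}.$$

Each $g(t_j\cdot)$ lies in $PW_{\delta\sqrt L}$ and has $L_2$ norm at most $(N/\tau)^{d/2}$. Hence (3) gives

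$$\log\|\tilde g\|_{\mathcal H_\gamma}\le(4\varepsilon+\gamma^2\delta^2/8)L+O(\log L).$$

By Fourier inversion, $|g|\le G$ and $|\partial_t^Ng(tx)|\le G(T|x|)^N$, where $G=CT^{d/2}$ and $C$ depends only on $d$. The Lagrange remainder formula at $t=1$, together with the trivial bound, gives

$$|g(x)-\tilde g(x)|\le2G\min\{eT|x|/N,\ 2e/\tau\}^N.$$

Let $R=32\sqrt L$. Then $\tau TR=4\varepsilon L\ge2N$, so $2e/\tau\le eTR/N$. Using $\min(s,1)\le2(1-e^{-s})$ and $\sqrt2e<4$, we obtain

$$|g(x)-\tilde g(x)|\le U(x):=2G\,(4TR/N)^N\big(1-e^{-|x|^2/R^2}\big)^{N/2}.$$

Now $U(x)\le2G(4T|x|/N)^N\le2Ge^{4T|x|-N}$. Convexity of $\Lambda$ and (8) give $\Lambda(8T)=\Lambda(\varepsilon\Omega)\le\varepsilon M\le N$. Therefore $\|U\|_{L_2(Q)}\le2Ge^{-N/2}\le e^{-\sqrt L}$.

Finally, expand $U$ by the binomial theorem. The nonconstant terms are Gaussians of width $R/\sqrt k$, with $1\le k\le N/2$. These widths are at least $32/\sqrt\varepsilon\ge\gamma$. Since $4TR/N\le16\ell e^{\ell-1}\le e^{4\ell}$, (3) gives

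$$\log\|U_0\|_{\mathcal H_\gamma}\le5\ell N+O(\log L)\le10\varepsilon L+O(\log L).$$

Taking $\varepsilon$ small completes the proof. ∎

*Proof of Theorem 1(i).* Let $\|f\|_{B^\alpha}=1$, and apply Lemma 1 to $g=f_T$ with $\eta<b$. By (5) and the boundedness of $q$, we have $\|f-\tilde g\|_{L_2(Q)}\lesssim\Omega^{-\alpha}$. Hence (4) gives

$$e_n(f)\le\mathbb E|\nu_n\tilde g|+\mathbb E|\mu_n(f-\tilde g)|+|P(f-\tilde g)|\lesssim n^{\eta-b}+A_n\Omega^{-\alpha}+|P(f-\tilde g)|.$$

If $c<1/2$, require also $\eta<1/2-c$. The last term is then at most $|Pf|+\|\tilde g\|_\infty\lesssim n^\eta\lesssim A_n\Omega^{-\alpha}$.

If $c=1/2$, letting $n\to\infty$ in (4) gives $|P\varphi|\le C\|\varphi\|_{L_2(Q)}$ for all $\varphi\in\mathcal H_\gamma$. This extends to $\varphi\in L_2(\mathbb R^d)$, because $\mathcal H_\gamma$ is dense there and $p,q$ are bounded. So the last term is $O(\Omega^{-\alpha})$. ∎

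### 5.2 Proof of Theorem 1(ii) and (iii)

We perturb admissible weights without changing their low-order moments. Moment matching, and its duality with polynomial approximation, is a standard source of lower bounds (see Lepski et al., 1999). Here the matching is made exact on the random sample. Let $\Pi_m$ denote the polynomials of total degree less than $m$.

**Lemma 2.** *For each large $n$, let $1\le m\lesssim L$, and let $S\subset\{|x|\le\rho\}$ have $Q(S)>0$. Let $|u|\le1_S$, with $\int uv\,dQ=0$ for all $v\in\Pi_m$. Suppose that*

$$\sup_Sv^2\le n^{1/2}\int_Sv^2dQ\quad(v\in\Pi_m),\qquad\Big(\frac{2e^2\rho^2}{\gamma^2m}\Big)^{m/2}\le n^{-b-1}.\tag{9}$$

*If an admissible sequence exists, then for each bounded measurable $f$ there is one with*
$$e_n(f)\ge\tfrac12A_n\Big(\Big|\int uf\,dQ\Big|-Cn^{-1/8}\|f\|_\infty\Big).$$
*If $P=Q$ and $b\le c=1/2$, its weights can be taken in $[0,2/n]$ with sum one.*

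*Proof.* Let $\phi=(\phi_1,\dots,\phi_D)^\top$ be an $L_2(Q)$-orthonormal basis of $\{v1_S:v\in\Pi_m\}$. Then $D\le m^d$, and $|\phi(x)|^2\le n^{1/2}$ by (9). Put

$$\Gamma=\frac1n\sum_i\phi(X_i)\phi(X_i)^\top,\qquad\beta=\frac1n\sum_iu(X_i)\phi(X_i).$$

These have means $\mathrm{Id}$ and $0$. By independence, $\mathbb E\|\Gamma-\mathrm{Id}\|_F^2\le Dn^{-1/2}$ and $\mathbb E|\beta|^2\le D/n$. So the event

$$\|\Gamma-\mathrm{Id}\|_F\le\tfrac12,\qquad|\beta|\le\tfrac12n^{-3/8}$$

fails with probability at most $8Dn^{-1/4}$. On this event set

$$z_i=\frac1n\big(u(X_i)-\phi(X_i)^\top\Gamma^{-1}\beta\big),$$

and off it set $z_i=0$. Let $\zeta=\sum_iz_i\delta_{X_i}$. On the event, $|\phi^\top\Gamma^{-1}\beta|\le n^{-1/8}$. Consequently $|z_i|\le2/n$ and

$$\mathbb E\Big|\zeta f-\int uf\,dQ\Big|\le Cn^{-1/8}\|f\|_\infty.$$

The measure $\zeta$ is carried by $S$, and $\sum_iz_i\phi(X_i)=0$. Hence it annihilates $\Pi_m$, and Taylor's formula gives $|\hat\zeta(\xi)|\le\int|\xi\cdot x|^m\,d|\zeta|(x)/m!$.

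By (2), $\|\zeta\|_\gamma$ is the $L_2$ norm of $\hat\zeta$ under the law $N(0,2\gamma^{-2}\mathrm{Id})$. Under this law, the $2m$-th moment of $\xi\cdot x$ is at most $(2m|x|^2/\gamma^2)^m$. Minkowski's inequality and (9) now give

$$\|\zeta\|_\gamma\le2(2m\rho^2/\gamma^2)^{m/2}(e/m)^m\le2n^{-b-1}.$$

If $w$ is admissible, then so are $w\pm A_nz/2$, for any choice of signs depending on $n$. By the triangle inequality, the two errors sum to at least $A_n\mathbb E|\zeta f|$. For each $n$, choose the sign with the larger error. For the last assertion, start from $w_i=1/n$ and note that $\sum_iz_i=0$. ∎

**The integrand.** Fix an even integer $a$ so large that $\pi^r\sum_{l\ge1}a^{-l(r-\alpha)}\le1/2$. Let $B$ be a centred ball of radius at least $2$ with $Q(B)>0$. Let $\chi\in C_c^\infty$ satisfy $0\le\chi\le1$ and $\chi=1$ on $B$. We use a localized Weierstrass function:

$$W(x)=\sum_{j\ge1}a^{-j\alpha}\cos(a^jx_1),\qquad f_*=\chi W.$$

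Summing the bounds $\|\Delta_y^r(\chi\cos(a^jx_1))\|_2\le C\min\{1,(a^j|y|)^r\}$ with weights $a^{-j\alpha}$ shows that $f_*\in B^\alpha$.

Suppose that $\Phi$ ranges over smooth functions with a common compact support and uniform bounds on each derivative. Then, uniformly in $\Phi$,

$$\int\Phi(x)\cos(a^jx_1)W(x)\,dx=\tfrac12a^{-j\alpha}\Big(\int\Phi+o(1)\Big)\qquad(j\to\infty).\tag{10}$$

Indeed, every nonzero frequency $a^j\pm a^i$ has modulus at least $a^j/2$, and $\hat\Phi$ decays faster than any power.

*Proof of Theorem 1(ii).* Choose $\kappa_0>0$ so that $S=\{x\in B:q(x)\ge\kappa_0\}$ has positive measure. Let

$$m=\lceil4(b+1)L/\log L\rceil.\tag{11}$$

The inequality of Brudnyi and Ganzburg (1973) states that $\sup_B|v|\le(4d|B|/|F|)^{\deg v}\sup_F|v|$ for every polynomial $v$ and every $F\subset B$ of positive measure. Apply it to the subset of $S$ on which $|v|$ is at most twice its Lebesgue mean over $S$. This subset has measure at least $|S|/2$, so

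$$\sup_B|v|\le C^m\int_S|v|\,dQ\qquad(v\in\Pi_m).\tag{12}$$

Since $C^m=n^{o(1)}$ and $m^{-m/2}=n^{-2(b+1)+o(1)}$, both parts of (9) hold. For bounded $f$, the Hahn–Banach theorem provides $u$ as in Lemma 2 with

$$\int uf\,dQ=\mathcal E_m(f):=\inf_{v\in\Pi_m}\int_S|f-v|\,dQ.\tag{13}$$

It therefore suffices to prove that $\mathcal E_m(f_*)\gtrsim m^{-\alpha}$.

Let $K$ be a large constant. Choose $\omega=a^j\in[Km,aKm)$, and put $h=\pi/\omega$ and $\Delta=\Delta^r_{h\mathbf e_1}$. Because $a$ is even, $\Delta$ annihilates the terms of $W$ with index $i>j$. For $i<j$ we have $|\Delta\cos(a^ix_1)|\le(a^ih)^r$. By the choice of $a$,

$$|\Delta W(x)-(-2)^r\omega^{-\alpha}\cos(\omega x_1)|\le\omega^{-\alpha}/2.$$

So wherever $|\cos(\omega x_1)|\ge1/2$, the numbers $\Delta W(x)$ and $\Delta W(x+h\mathbf e_1)$ have opposite signs and moduli at least $\omega^{-\alpha}/2$.

Given $v\in\Pi_m$, let $F$ be the set of $x$ such that

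$$|\cos(\omega x_1)|\ge\tfrac12,\qquad x+kh\mathbf e_1\in S\ \ (0\le k\le r+1),\qquad\Delta v(x)\,\Delta v(x+h\mathbf e_1)\ge0.$$

The first two conditions define a set whose measure tends to $2|S|/3$, by periodic averaging and the continuity of translation in $L_1$. On each line parallel to $\mathbf e_1$, the polynomial $\Delta v$ changes sign fewer than $m$ times. The third condition thus removes length at most $mh\le\pi/K$ from each such line. For large $K$ and $n$, we get $|F|\ge|S|/2$, uniformly in $v$.

On $F$,

$$|\Delta(W-v)(x)|+|\Delta(W-v)(x+h\mathbf e_1)|\ge\omega^{-\alpha}/2.$$

Integrating over $F$ gives $2^{r+1}\int_S|W-v|\,dx\ge|S|\omega^{-\alpha}/4$. Since $f_*=W$ and $q\ge\kappa_0$ on $S$, the claim follows. ∎

*Proof of Theorem 1(iii).* By (i), only the lower bound is needed. Under (R1) we have $\Omega\asymp L/\log L$, and (ii) applies. Assume then (R2) or (R3), and set $V(t)=t^2/\kappa$ under (R2).

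*Step 1: a lower bound on $q$.* Put $R_0=\kappa M/(4e\Omega)$. We claim that $V(R_0)\le M$ for large $n$. Under (R2) this follows from $M\le\Omega^2$. Under (R3), suppose that $V(R_0)>M$. Then $V(\kappa|x|)\ge M\kappa|x|/R_0=4e\Omega|x|$ for $|x|\ge R_0/\kappa$. Hence

$$e^{\Lambda(e\Omega)}\le e^{M/4}+\kappa^{-1}\int e^{-3e\Omega|x|}dx=e^{M/4}+o(1),$$

which contradicts (8). The claim and the monotonicity of $V(t)/t^2$ give

$$q(x)\ge\kappa\exp(-M|x|^2/R_0^2)\qquad(|x|\le R_0).\tag{14}$$

Also $R_0\to\infty$. Indeed, by (8), $M/\Omega$ either equals $\sqrt L$ or is at least $\Lambda(\Omega)/\Omega$. The latter diverges because $Q$ has unbounded support.

*Step 2: parameters.* For a large constant $K$, let

$$N=\lceil(b+1)M\rceil,\qquad\omega=a^j\in[K\Omega,aK\Omega),\qquad h=\pi/\omega,\qquad R=Nh.$$

Then $R\to\infty$. With $C$ independent of $K$, we have $R\le CR_0/K$ and $Nh^2\le CK^{-2}e^{-2\ell}$. Fix $K$ so that

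$$4\sqrt d\,R\le R_0,\qquad Nh^2\le1,\qquad4e^2dNh^2/\gamma^2\le e^{-2\ell}.$$

Take $S=[-2R,2R]^d$, $\rho=2\sqrt dR$ and $m=2N$. The second part of (9) holds because $e^{-2\ell N}\le n^{-b-1}$.

By (14), $q\ge\kappa n^{-1/4}$ on $S$. Expansion in tensor Legendre polynomials gives $\sup_Sv^2\le m^{2d}|S|^{-1}\int_Sv^2dx$ for $v\in\Pi_m$. Together these give the first part of (9).

*Step 3: the perturbation.* Fix a nonzero $\psi\in C_c^\infty$ supported in the unit ball, with $0\le\psi\le1$. Let $Z$ be a sum of $2N$ independent symmetric variables with values $\pm h/2$. Set $\Psi(x)=\mathbb E\psi(x-Z\mathbf e_1)$, which is supported in $S$. Its transform

$$\hat\Psi(\xi)=\hat\psi(\xi)\cos^{2N}(h\xi_1/2)$$

vanishes to order $2N$ at $\pm\omega\mathbf e_1$. Hence $\int v(x)\Psi(x)\cos(\omega x_1)\,dx=0$ for all $v\in\Pi_m$.

For $x\in S$ with $|x|\ge2$, Hoeffding's inequality and (14) give

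$$\Psi(x)\le\Pr(|Z|\ge|x|/2)\le2e^{-N|x|^2/(4R^2)}\le2q(x)/\kappa.$$

For $|x|\le2$ we have $\Psi\le1$ and $q\ge\kappa e^{-V(2)}$. So, for a small constant $c_0>0$, the function $u=c_0\Psi\cos(\omega x_1)/q$ meets the hypotheses of Lemma 2.

The functions $\chi\Psi$ have a common compact support and uniformly bounded derivatives. By Chebyshev's inequality, $\int\chi\Psi\ge\Pr(|Z|\le1)\int\psi\ge\frac12\int\psi$. Thus (10) gives $\int uf_*\,dQ\gtrsim\Omega^{-\alpha}$, and Lemma 2 finishes the proof. ∎

### 5.3 Proof of Theorem 2 and Corollary 1

We use band-limited majorants, as in Esseen's smoothing method. Apply Lemma 1 with $P$ in place of $Q$ and $\eta=b/2$, so that $T=\delta\Omega_n(P)$. Let $g\in PW_T$ with $\|g\|_2\le1$. Since $\mu_n\ge0$ and $\nu_n$ annihilates constants,

$$|\nu_ng|\le|\nu_n\tilde g|+\nu_nU_0+2PU\le\epsilon_n:=2n^{b/2}\|\nu_n\|_\gamma+2e^{-\sqrt L}.\tag{15}$$

Here $\mathbb E\epsilon_n$ decays faster than every power of $1/L$. If $g,\bar g\in PW_T$ and $|f-g|\le\bar g$, positivity likewise gives

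$$|\nu_nf|\le|\nu_ng|+\nu_n\bar g+2P\bar g\le\epsilon_n(\|g\|_2+\|\bar g\|_2)+2P\bar g.\tag{16}$$

For $k\in\mathbb Z^d$, let $I_k=(k+[0,1)^d)/T$ and $s_k=\sup_{I_k}|f-g|$. With $\theta$ from Section 4, we may take $\bar g(x)=C\sum_ks_k\theta(Tx-k)$. Since $\sum_k\theta(\cdot-k)$ is bounded,

$$\|\bar g\|_2\lesssim T^{-d/2}\|s\|_{\ell_2},\qquad\|\bar g\|_1\lesssim T^{-d}\|s\|_{\ell_1}.$$

*Proof of Theorem 2.* For $\varphi\in PW_{T'}$ with $T'\ge T$, we have the Plancherel–Pólya bound

$$\sum_k\sup_{I_k}|\varphi|^2\le CT'^d\|\varphi\|_2^2.$$

It follows by writing $\varphi$ as its convolution with a Schwartz reproducing kernel at scale $1/T'$ and applying Cauchy–Schwarz.

Let $\|f\|_{B^\alpha}\le1$ and $g=f_T$. Apply the bound to each $f_{2^jT}-f_{2^{j-1}T}$, $j\ge1$. By (5) and $\alpha>d/2$, these functions sum uniformly to $f-g$, and

$$\|s\|_{\ell_2}\lesssim\sum_{j\ge1}(2^jT)^{d/2-\alpha}\lesssim T^{d/2-\alpha}.$$

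Hence $P\bar g\lesssim\|\bar g\|_2\lesssim T^{-\alpha}$, and (16) proves the theorem. ∎

*Proof of Corollary 1.* Since $\|\Delta^1_y1_I\|_2^2\le C|y|$, we have $1_I\in B^{1/2}$. Theorem 1(i) gives the first claim.

For the second, take $f=1_I$ and $g=1_I*\theta_T$. Then $s_k\lesssim(1+T\operatorname{dist}(I_k,\partial I))^{-d-1}$, so $\|s\|_{\ell_1}\lesssim T^{d-1}$. Thus $P\bar g\lesssim1/T$ and $\|\bar g\|_2\lesssim1$, and (16) applies. ∎

### 5.4 Proof of Theorem 3

Let $\|f\|_{B^\alpha}=1$ and $T_j=2^j/\gamma$. Put $g_0=f_{T_0}$ and $g_j=f_{T_j}-f_{T_{j-1}}$ for $j\ge1$. Using (5), together with (3) and (7) at $h=1/T_j$, we get $\mathbb E|\nu_ng_j|\lesssim n^{-b}2^{j(d-\alpha)}$. The remainder $f-f_{T_J}$ is controlled by (4), (5) and the boundedness of $p,q$. Therefore

$$e_n(f)\lesssim n^{-b}\sum_{j=0}^J2^{j(d-\alpha)}+A_n2^{-J\alpha}.$$

Choosing $2^{Jd}\asymp A_nn^b$ gives the three upper bounds.

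For sharpness, let $P=Q$ be uniform on the unit ball, and let $\psi$ be as in Section 5.2. Fix a large $j_0$, now choose $J$ with $a^{Jd}\asymp A_nn^b$, and set

$$u(x)=n^{-b}\psi(x)\sum_{j=j_0}^Ja^{jd}\cos(a^jx_1),\qquad w_i=\frac{1+u(X_i)}n.$$

Then $|u|\lesssim A_n$, so $\sum_iw_i^2\lesssim n^{-2c}$. By independence, $\mathbb E\|\mu_n-(1+u)Q\|_h\lesssim n^{-c}\le n^{-b}$, uniformly in $h$.

Splitting the integral in (2) at $|\xi|=\omega/2$ gives

$$\|\psi\cos(\omega x_1)\,dx\|_h\le Ch^{d/2}(1+h\omega)^{-d-1}\qquad(h\le\gamma).$$

Summing over $\omega=a^j$ yields $\|uQ\|_h\lesssim n^{-b}h^{-d/2}$. So the weights are admissible and satisfy (7). Finally, (10) gives

$$e_n(f_*)\ge\int uf_*\,dQ\gtrsim n^{-b}\sum_{j=j_0}^Ja^{j(d-\alpha)},$$

which matches the upper bound in each case. ∎

### 5.5 Proof of Propositions 1 and 2

*Proof of Proposition 1.* It suffices to treat a monomial $f(x)=x^\beta$. With $m$ as in (11), put

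$$g(x)=\prod_{i=1}^d\Big(x_i^{\beta_i}e^{-x_i^2/\gamma^2}\sum_{j<m}\frac{(x_i/\gamma)^{2j}}{j!}\Big).$$

On the supports of $P$ and $Q$, $|f-g|\le C^m/m!\le n^{-b-1}$. Hence $e_n(f-g)\lesssim n^{-b}$ by (4).

The tensor products of the functions $(2^l/(\gamma^{2l}l!))^{1/2}t^le^{-t^2/\gamma^2}$, $l\ge0$, form an orthonormal basis of $\mathcal H_\gamma$ (Steinwart and Christmann, 2008, Section 4.4). Using $\binom{2j}{j}4^{-j}\le(j+1)^{-1/2}$, we get

$$\|g\|^2_{\mathcal H_\gamma}=\prod_{i=1}^d\Big((\gamma^2/2)^{\beta_i}\sum_{j<m}\frac{(2j+\beta_i)!}{4^j\,j!^2}\Big)\lesssim m^{|\beta|+d/2}.$$

Since $e_n(g)\lesssim n^{-b}\|g\|_{\mathcal H_\gamma}$, the result follows. ∎

*Proof of Proposition 2.* Entire functions that agree on a subset of $\mathbb R^d$ of positive measure are identical. So there is $k\ge2$ such that $S=\{|x|\le k,\ q\ge1/k\}$ has positive measure and $f$ agrees a.e. on $S$ with no entire function. Take the weights of Lemma 2 for this $S$, with $m$ from (11) and $u$ from (13).

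Suppose that $e_n(f)=O(A_nn^{-\eta})$ for some $\eta>0$. As $n$ varies, (11) takes every large integer value. Hence $\mathcal E_m(f)\le e^{-\eta'm\log m}$ for some $\eta'>0$ and all large $m$.

Let $v_m\in\Pi_m$ be best approximants. Combine (12) with Bernstein's bound on the growth of a polynomial off an interval, applied in each variable. On any compact subset of $\mathbb C^d$, this gives $|v_{m+1}-v_m|\le C^me^{-\eta'm\log m}$. So $v_m$ converges to an entire function that equals $f$ a.e. on $S$, a contradiction. ∎

### 5.6 Proof of Theorem 4

Put $g=\theta_T(\cdot-x_0)$. Then $g\in PW_T$ and $\|g\|_2\lesssim T^{d/2}$. The Lipschitz condition gives $|Pg-p(x_0)|\lesssim1/T$. For $T=2\sqrt{bL}/\gamma$, (3) gives $\mathbb E|\nu_ng|\lesssim n^{-b/2}T^{d/2}$. For probability measures and $T=\delta\Omega_n(P)$, use (15) instead. This proves both upper bounds.

For the lower bound, let $Q=N(0,\mathrm{Id})$, $w_i=1/n$ and $\omega=K\sqrt L$. Let $P_n$ have density

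$$p_n(x)=q(x)\big(1+\omega^{-1}(\cos(\omega x_1)-e^{-\omega^2/2})\big).$$

These densities are uniformly bounded and uniformly Lipschitz. Splitting (2) at $|\xi|=\omega/2$ gives $\|P_n-Q\|_\gamma\le Ce^{-\omega^2/C}\le1/n$ for large $K$. The same weighted sample therefore has expected embedding error at most $2n^{-1/2}$ for both targets $Q$ and $P_n$. Since $p_n(0)-q(0)\asymp L^{-1/2}$, any estimator has error $\gtrsim L^{-1/2}$ for one of them. ∎

## 6 Conclusions

An accurate Gaussian kernel mean estimate determines frequencies only up to order $\Omega_n$, and the tails of the sampling distribution fix this scale. The worst-case error for Besov integrands is therefore $n^{1/2-c}\Omega_n^{-\alpha}$ for regular $Q$. For other $Q$, our upper and lower bounds may differ by a factor of at most $(\log n)^{\alpha/2}$, and the exact order remains open. The lower bounds concern the worst admissible weights. A particular estimator can do much better, and condition (7) is one way to prove that it does.
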